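\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\ps}{\textsc{pspace}}
\newcommand{\upr}{\textsc{upr}}

\begin{document}

\title{A Short Proof that Undirected Partizan Geography is PSPACE-Complete on Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Undirected Partizan Geography, each of two players moves their own token along the edges of a graph, no vertex may be visited twice, and the first player left without a move loses. Fox and Geissler proved that deciding the winner from a given position is \ps-complete, even on bipartite graphs. We give a short proof of their theorem by a direct reduction from quantified boolean formulas. The graph is assembled from four-cycles and paths. It has no gadget for selecting a clause or for waiting, and a single bound on the lengths of paths replaces the long case analysis of deviations from the intended play.
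\end{abstract}

\section{Introduction}\label{s:intro}

In the game \textsc{Geography}, two players alternately push a shared token along the arcs of a directed graph, never returning to a vertex, until one of them is stuck and loses. Deciding who wins is a standard \ps-complete problem~\cite{schaefer,ls}. It stays \ps-complete in the \emph{partizan} version, where each player has a token of their own~\cite{bodlaender,fs}, but it is solvable in polynomial time when one shared token moves on an \emph{undirected} graph~\cite{fsu}. This paper concerns the game that is both undirected and partizan. Fox and Geissler~\cite{fg} abbreviate it \upr, and their main result is that it is \ps-complete even on bipartite graphs. We reprove that result in full.

Three earlier reductions are close to ours (Table~\ref{t:summary}).
\begin{description}
\item[Miltzow~\cite{miltzow}:] The game \upr{} is also known as Tron with given starting positions. Miltzow proved it \ps-complete, without the restriction to bipartite graphs, by making four modifications to a directed construction of Bodlaender~\cite{bodlaender}. One player selects a clause by deleting all the other clause vertices, while the other passes through a waiting gadget.
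\item[Fox and Geissler~\cite{fg}:] Their bipartite reduction selects a clause in the same way. Selecting and waiting take place in two complete bipartite graphs, and nine kinds of deviation are ruled out one at a time by comparing carefully chosen path lengths.
\item[Okada~\cite{okada}:] Okada proved \ps-completeness of the related game in which edges are deleted instead of vertices, on bipartite graphs of maximum degree~$3$. One player tours a chain of clause gadgets and gains a long detour at each satisfied clause. A judge gadget weighs this tour against the opponent's supply of moves, and the comparison uses asymptotic estimates at several scales of length.
\end{description}

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Proof} & \textbf{Deletes} & \textbf{Undirected graphs} & \textbf{Formula is evaluated by}\\\hline\hline
\cite{miltzow} & vertices & general & deleting all clauses but one\\\hline
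\cite{fg} & vertices & bipartite & deleting all clauses but one\\\hline
\cite{okada} & edges & bipartite, degree $\leq3$ & touring all clause gadgets\\\hline
Section~\ref{s:up} & vertices & bipartite & a race to one vertex\\\hline
\end{tabular}
\end{center}
\caption{Reductions to undirected partizan games.}
\label{t:summary}
\end{table}

We borrow several ideas. Setting a variable by choosing a side of a diamond comes from the classical reduction to \textsc{Geography}~\cite{ls}. Giving each player a chain of diamonds, and joining literals to clauses by paths too long to be shortcuts, is done in~\cite{miltzow,fg}. Ending the two chains at adjacent vertices, so that a player who stays on course can seize both ends if the other strays, is the device of Okada~\cite[Lemma~3]{okada}.

The simplification lies in what happens after the variables are set. We take the formula in disjunctive normal form and give each term a long path. The first player names a term in a single move, by entering its path, and the second player can cut her off exactly when that term is false. Cutting off an opponent in a long path serves in~\cite{miltzow,fg} to punish deviations. Here it evaluates the formula, so nobody has to delete clauses, tour them, or wait.

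Section~\ref{s:prelim} fixes the rules and the problem we reduce from, Section~\ref{s:up} contains the proof, and Section~\ref{s:concl} notes its limits.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and Conventions}

The players are Left (she) and Right (he). A position of \upr{} consists of a finite simple undirected graph, two distinct vertices holding the players' tokens, and the name of the player to move. A move slides the mover's token to an adjacent unoccupied vertex and deletes the vertex just vacated. The players alternate, and the first one with no move loses. Thus the tokens trace two vertex-disjoint paths. With Left to move, she wins if she can make more moves than Right, and he wins if he can make at least as many as she can. A \emph{round} is a move by Left followed by a move by Right.

\subsection{Quantified Boolean Formulas}

The only hardness result we use is that deciding the truth of a fully quantified prenex boolean formula, with matrix in conjunctive normal form, is \ps-complete~\cite{sm,gj}. Since \ps{} is closed under complement, we may negate the formula, and we may also insert unused variables. So it is \ps-complete to decide the truth of
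\begin{equation}\label{eq:q}
Q=\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n\,(T_1\vee\cdots\vee T_m),
\end{equation}
where $n\geq2$ is even and each \emph{term} $T_j$ is a conjunction of literals.

In the \emph{formula game}, the variables receive values in the order $x_1,\ldots,x_n$, the odd-indexed ones from Left and the even-indexed ones from Right. Left wins if some term ends up true, and Right wins otherwise. Left has a winning strategy if $Q$ is true, and Right has one if $Q$ is false.

\subsection{A Simple Proposition}

\begin{prop}\label{prop:pspace}
The winner of a position of \upr{} can be found in polynomial space.
\end{prop}
\begin{proof}
Every move deletes a vertex. On a graph with $N$ vertices, a depth-first evaluation of the game tree therefore stores at most $N$ positions at a time.
\end{proof}

\section{Undirected Partizan Geography}\label{s:up}

\begin{theorem}[Fox and Geissler~\cite{fg}]\label{thm:upr}
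Deciding the winner of a position of \upr{} is \ps-complete, and it remains so on bipartite graphs.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:pspace}, only hardness needs proof. Given $Q$ as in~\eqref{eq:q}, build a graph $G$ in three steps (Figure~\ref{fig:upr}).
\begin{itemize}
\item \emph{Diamonds.} Take vertices $s_1,\ldots,s_{n+2}$. For $1\leq i\leq n$, add two \emph{literal vertices} $x_i$ and $\bar x_i$, each adjacent to $s_i$ and $s_{i+2}$. The diamonds with $i$ odd form Left's \emph{chain}, from $s_1$ to $a:=s_{n+1}$. Those with $i$ even form Right's chain, from $s_2$ to $b:=s_{n+2}$. Add the edge $ab$.
\item \emph{Links.} Add a vertex $t_j$ for each term $T_j$. Join each literal vertex to $b$, and to every $t_j$ whose term contains that literal, by a separate path called a \emph{link}. A link from $x_i$ or $\bar x_i$ has $n+i$ internal vertices, all new.

The graph built so far is the \emph{core}. Let $k$ be its number of vertices, rounded up to an even number.
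\item \emph{Tails.} Attach to each of $a$ and $b$ a \emph{plain tail}, which is a pendant path of $2k$ new vertices. For each $j$, attach to $a$ a \emph{term tail}, which is a path of $2k+1$ vertices: going outward from $a$, it consists of $k$ new vertices (the \emph{near half}), then $t_j$, then $k$ new vertices (the \emph{far half}).
\end{itemize}
Left starts on $s_1$, Right starts on $s_2$, and Left moves first. The construction takes polynomial time.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[thick, scale=0.95,
  circ/.style={draw, circle, minimum size=22pt, inner sep=0pt},
  tip/.style={fill, circle, minimum size=6pt, inner sep=0pt}]
\node[circ, label=left:{$L$}] (s1) at (0,2) {$s_1$};
\node[circ] (p1) at (1.5,3) {$x_1$};
\node[circ] (n1) at (1.5,1) {$\bar x_1$};
\node[circ] (s3) at (3,2) {$s_3$};
\node[circ] (p3) at (4.5,3) {$x_3$};
\node[circ] (n3) at (4.5,1) {$\bar x_3$};
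\node[circ] (a) at (6,2) {$a$};
\node[circ, label=left:{$R$}] (s2) at (0,-2) {$s_2$};
\node[circ] (p2) at (1.5,-1) {$x_2$};
\node[circ] (n2) at (1.5,-3) {$\bar x_2$};
\node[circ] (s4) at (3,-2) {$s_4$};
\node[circ] (p4) at (4.5,-1) {$x_4$};
\node[circ] (n4) at (4.5,-3) {$\bar x_4$};
\node[circ] (b) at (6,-2) {$b$};
\node[circ] (t) at (9.5,0) {$t_j$};
\node[tip] (ea) at (13,2) {};
\node[tip] (et) at (13,0) {};
\node[tip] (eb) at (13,-2) {};
\draw (s1)--(p1)--(s3)--(p3)--(a);
\draw (s1)--(n1)--(s3)--(n3)--(a);
\draw (s2)--(p2)--(s4)--(p4)--(b);
\draw (s2)--(n2)--(s4)--(n4)--(b);
\draw (a)--(b);
\draw[double] (a) -- node[above] {$2k$} (ea);
\draw[double] (b) -- node[below] {$2k$} (eb);
\draw[double] (a) -- node[above right] {$k$} (t);
\draw[double] (t) -- node[above] {$k$} (et);
\draw[dashed] (n3)--(t);
\draw[dashed] (p4)--(t);
\draw[dashed] (n3)--(b);
\draw[dashed] (p4) to[bend right=40] (b);
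\end{tikzpicture}
\end{center}
\caption{The construction for $n=4$, showing one term $T_j=\bar x_3\wedge x_4$. Double lines are tails, labeled by their numbers of new vertices. Dashed lines are links; only those from $\bar x_3$ and $x_4$ are drawn.}
\label{fig:upr}
\end{figure}

To see that $G$ is bipartite, put $s_i$ in part $A$ for odd $i$ and in part $B$ for even $i$, put $x_i$ and $\bar x_i$ in the part opposite to $s_i$, and put every $t_j$ in $B$. In particular, $a\in A$ and $b\in B$. Every link and every near half has an even number of new vertices exactly when the two vertices it joins lie in different parts, so the partition extends along these paths. What remains of $G$ consists of pendant paths.

The analysis rests on one bound.
\begin{quote}
$(*)$ \emph{A path that avoids $a$ and $b$, and starts in the core or in a plain tail, has at most $2k$ vertices.}
\end{quote}
Indeed, once $a$ and $b$ are removed, each plain tail is a component with $2k$ vertices, and each half of a term tail is a dead end with $k$ vertices. A path starting in the core uses at most $k$ core vertices and then at most one such dead end.

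Say that a player plays \emph{properly} if their first $n$ moves run through their own chain from start to end. Such a player visits one literal vertex in each diamond of the chain, and we declare the visited literal true. If both players play properly, they set the variables in the same order as in the formula game. After $n$ rounds, Left is then on $a$, Right is on $b$, the surviving literal vertices are exactly the false literals, and the tails and the interiors of the links are untouched. We prove two claims.

\medskip\noindent
\textbf{Claim 1.} \emph{After $n$ rounds of proper play by both players, Left can win if some term is true, and Right can win otherwise.}

\smallskip
Count moves from this position, in which it is Left's turn. Suppose that $T_j$ is true. Left walks down its tail. That tail is connected to the rest of the graph only through $a$ and through links whose literal vertices have been deleted, so Right cannot reach it. Hence Left gets $2k+1$ moves. Right's next move is into the core or a plain tail, so he gets at most $2k$ moves by $(*)$, and Left wins.

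Now suppose that every term is false. If Left moves into the core or a plain tail, she gets at most $2k$ moves by $(*)$, and Right wins by making $2k$ moves in the plain tail at $b$. Otherwise she enters the tail of some term $T_j$. This term has a false literal, whose vertex survives. Right follows the link from $b$ to that vertex, and then the link from there to $t_j$. His route is a path in the core, so it takes fewer than $k$ moves, whereas Left needs $k+1$ moves to reach $t_j$. She is therefore confined to the $k$ vertices of the near half. Right continues through the far half, gets more than $k$ moves, and wins.

\medskip\noindent
\textbf{Claim 2.} \emph{Neither player can obstruct the other's proper play. If exactly one player plays properly, that player can win.}

\smallskip
A token can leave its chain only through a link, which has more than $n$ internal vertices, or from the end of the chain, which is $n$ steps from the start. So in the first $n$ rounds no token touches the other chain, and a token reaches the end of its own chain only by proper play.

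If only Left plays properly, she goes from $a$ to $b$ in round $n+1$. If only Right plays properly, he goes from $b$ to $a$ in round $n+1$. Left cannot take $a$ earlier in that round, because $s_1$ and $a$ both lie in $A$ and $n+1$ is odd. In either case the proper player has visited both $a$ and $b$, and continues through a plain tail that the opponent cannot reach, for a total of $n+1+2k$ moves. The opponent's whole path starts in the core and avoids $a$ and $b$, so by $(*)$ the opponent runs out of moves first.

\medskip
Finally, let the player who has a winning strategy in the formula game play properly on $G$, choosing literals by that strategy for as long as the opponent also plays properly, and arbitrarily afterward. This player wins, by Claim~1 if the opponent plays properly and by Claim~2 if not. So Left wins on $G$ if and only if $Q$ is true.
\end{proof}

\section{Summary and Open Problems}\label{s:concl}

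Theorem~\ref{thm:upr} follows from two races. The race to the edge $ab$ makes the players set the variables, and the race to $t_j$ tests a term. Apart from parity, the lengths matter only in that a link is longer than a chain, half of a term tail is at least as large as the core, and a term tail has one more vertex than a plain tail.

Like the reduction in~\cite{fg}, this one neither bounds the degrees nor guarantees planarity. The bound $(*)$ relies on all the term tails meeting at the single vertex $a$. Is there an equally short reduction with maximum degree~$3$, the bound that Okada~\cite{okada} attains for edge deletion? Fox and Geissler also leave open the bipartite case of the variant in which a player may delete any neighbor of the vertex just reached. The present proof does not cover that variant, since its tokens need not trace paths.

\end{document}
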